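# The degree threshold for sampling H-colourings with generic, widely separated weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $H$ be a connected graph, with loops allowed, which is neither a looped clique nor a complete bipartite graph. Give its vertices weights $t^{-a_x}$, where $t$ is large and the exponents are in general position. We ask for which $\Delta$ the weighted $H$-colourings of all graphs of maximum degree $\Delta$ can be sampled, or approximately counted, in polynomial time. (For bipartite $H$ the sides are prescribed.) The answer can be read off from stars. Let $\Delta^*$ be the first degree at which the random colouring of a star is no longer likely to stay inside one looped clique of $H$, or one complete bipartite subgraph if $H$ is bipartite. We give polynomial time algorithms for $\Delta\le\Delta^*/C$ and prove #BIS-hardness for $\Delta\ge C\Delta^*$. The constant $C$ depends only on $H$ and on the margin of general position.

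## 1 Introduction

Let $H=(W,F)$ be a connected graph on $h$ vertices, called *colours*, with at least one edge and possibly with loops. Each colour $x$ has a rational weight $\lambda_x>0$. We write $\lambda(S)=\sum_{x\in S}\lambda_x$, and $N(x)$ for the neighbourhood of $x$. An *$H$-colouring* of a simple graph $G$ is a homomorphism $c$ from $G$ to $H$, and its weight is $\prod_v\lambda_{c(v)}$. The total weight is $Z(G)$, and a *random* colouring is one chosen with probability proportional to its weight.

If $H$ is bipartite, with sides $W_1,W_2$, we follow Cooper, Dyer and Frieze [3] and fix the sides. Thus $G$ comes with a bipartition $(V_1,V_2)$, and $V_i$ is coloured from $W_i$. Otherwise $G$ is arbitrary and we put $W_1=W_2=W$. A set $K\subseteq W$ is *trivial* if every colour of $K\cap W_1$ is adjacent to every colour of $K\cap W_2$. For nonbipartite $H$ this says that $K$ is a looped clique. We call $H$ trivial if $W$ is.

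A *sampler* produces a colouring within variation distance $\epsilon$ of a random one, in time polynomial in $|V(G)|$ and $1/\epsilon$. An *FPTAS* approximates $Z(G)$ within a factor $e^{\pm\epsilon}$ in such time, and an *FPRAS* does so using randomness. We regard $H$, the weights and the degree bound as fixed.

Cooper, Dyer and Frieze gave a sampler for looped trees with suitably decreasing weights, and ended by asking for which $H$ some choice of weights permits random generation. Dyer, Jerrum and Vigoda [5] proved the conjecture made there. If $H$ is *dismantlable*, in the sense of Brightwell and Winkler [1], then for each degree bound there are weights which make the Glauber dynamics mix rapidly. These results exhibit some weights which work. They leave open which weights work, and up to what degree.

For independent sets this is known exactly, by results of Weitz [19], Sly [17] and Sly and Sun [18]. At a small fugacity $\lambda$, sampling becomes hard at degree about $e/\lambda$. On bipartite graphs, Cai et al. [2] showed that the problem becomes *#BIS-hard* at the same point. This means that an algorithm for it would give an FPRAS for #BIS, the problem of counting independent sets in bipartite graphs [4]. No such FPRAS is known, though subexponential algorithms have recently appeared [15].

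For every nontrivial $H$ with equal weights, Goldberg, Kelk and Paterson [8] proved that sampling is #BIS-hard, and Galanis, Goldberg and Jerrum [6] did the same for counting. Both reductions use unbounded degrees. The bounded-degree classification in [7] allows lists in the input. We know of no earlier result which gives matching upper and lower bounds on the degree for general $H$.

We obtain such bounds in terms of the following quantity. The *star threshold* $\Delta^*=\Delta^*(H,\lambda)$ is the least positive integer $\Delta$ for which there is no trivial set $K$ with this property: on every star having between $1$ and $\Delta$ edges, a random colouring uses only colours of $K$ with probability greater than $\frac12$. For bipartite $H$ the centre of the star may be on either side.

Scaling the weights on one side does not change the problem. So we may assume that a heaviest colour $0_i$ of $W_i$ has weight $1$, where $0_1=0_2$ if $H$ is not bipartite. Write
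$$\lambda_x=t^{-a_x},\qquad 0\le a_x\le1 .$$
We call the exponents *$\delta$-generic* if the following hold.

**G1** $|a_x-a_y|\ge\delta$ for all distinct $x,y$ with $\{x,y\}\ne\{0_1,0_2\}$.

**G2** Suppose $0_1$ is not adjacent to $0_2$, and consider the points $(a_x,a_y)$ with $x\in W_1$, $y\in W_2$, $xy\in F$. Then any three of them which are pairwise incomparable in the coordinatewise order span a triangle of area at least $\delta$.

The proportion of exponent vectors which are $\delta$-generic tends to $1$ as $\delta\to0$, as we check in section 2.

**Theorem 1** *Let $H$ be connected and nontrivial, and let $0<\delta\le1$. There are constants $C$ and $t_0$, depending only on $H$ and $\delta$, such that the following holds for all rational weights $\lambda_x=t^{-a_x}$ with $t\ge t_0$ and $\delta$-generic exponents.*

*(i) If $\Delta\le\Delta^*/C$, there are a sampler and an FPTAS for graphs of maximum degree at most $\Delta$.*

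*(ii) If $\Delta\ge C\Delta^*$, then a sampler or an FPRAS for bipartite graphs of maximum degree at most $\Delta$ would give an FPRAS for #BIS.*

For independent sets $\Delta^*\sim(\ln2)/\lambda$, which has the known order. For a second example, take a looped path on at least three vertices, with weights $1,\lambda,\lambda^2,\dots$ from one end. These are the weights of [3, Theorem 4], which applies when $\Delta\le(6\lambda)^{-1/2}$. Theorem 1 places the threshold at $\Theta(\lambda^{-2}\ln(1/\lambda))$.

Dismantlability plays no part in the answer. For the looped 4-cycle, the Glauber dynamics fails to be ergodic already at degree three [1, 3], but $\Delta^*$ grows at least as a power of $t$.

Part (i) follows from a sufficient condition, Theorem 6, which does not require genericity. In particular, if $H$ has a loop or is bipartite, then every degree bound admits weights for which there is a sampler. (This qualitative statement can also be obtained by standard polymer methods [9].) For any other $H$, deciding whether a colouring exists is NP-complete for some degree bound [16], and no weights can help. Part (ii) does use genericity, and we make no claim of hardness when weights are tied.

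Several tools are borrowed. Complete bipartite blocks, with sizes chosen so that two phases compete, come from [8]. Gadgets with two phases and nearly independent terminals come from [17, 2], and we analyse ours by the polymer method of Jenssen, Keevash and Perkins [11]. Our algorithm is a truncated recursion in the manner of Weitz [19], with larger steps charged more, as in [14]. The new work lies in finding two competing phases at degree $O(\Delta^*)$ in every $H$, balancing them without any symmetry, and designing a recursion which contracts up to degree $\Omega(\Delta^*)$.

In section 2 we evaluate $\Delta^*$. We prove part (ii) in section 3 and part (i) in section 4.

## 2 Location of the threshold

In this section and the next, $H$ and the weights are as in Theorem 1, and $t$ is large. Unless we say otherwise, implied constants depend only on $H$ and $\delta$, and $o(1)$ refers to $t\to\infty$, uniformly in the exponents.

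By G1, the colours lighter than $x$ have total weight at most $ht^{-\delta}\lambda_x$. Hence $1\le\lambda(W_i)\le2$. Also, the heavier of two subsets of $W_i$ is the one containing the heaviest colour of their symmetric difference. We distinguish two cases throughout.

**Case 1:** $0_1$ is adjacent to $0_2$.

Let $N_i^*$ be the heaviest neighbourhood contained in $W_i$, so that $0_i\in N_i^*$, and let $N^*=N_1^*\cup N_2^*$. If $N^*$ were trivial, every $y\in N_i^*$ would have $N(y)=N^*_{3-i}$, by maximality. Then $N^*$ would be all of $H$, by connectedness. So $N^*$ is not trivial.

List the colours of $N^*$ in order of decreasing weight. Let $K$ be the longest trivial initial segment, and let $p$ be the next colour. Put $K_i=K\cap W_i$, so that $0_i\in K_i$, and name the sides so that $p\in W_2$.

Let $S\subseteq W_i$ be contained in a neighbourhood. Comparing $S$ with $N_i^*$ shows that one of the following holds.

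(a) The colours of $S$ heavier than $p$ are exactly those of $K_i$. Then $\lambda(S\setminus K)\le2\lambda_p$.

(b) There is $k\in K_i\setminus S$ such that $S$ and $K_i$ agree on the colours heavier than $k$. Then $\lambda(S\setminus K)\le ht^{-\delta}\lambda_k$ and $\lambda(S)\le\lambda(K_i)-\frac12t^\delta\lambda_p$.

In either event
$$\lambda(S)\le\lambda(K_i)+2\lambda_p.\tag{1}$$
Let $N_0=N(0_1)\cup N(0_2)$. Since $K\subseteq N_0$, alternative (a) applies to both $N(0_i)$. Therefore
$$\lambda(N_0\setminus K)\le\begin{cases}2\lambda_p&\text{if }p\in N_0,\\ ht^{-\delta}\lambda_p&\text{if }p\notin N_0.\end{cases}\tag{2}$$
We put $\Delta_0=1/\lambda_p$ if $p\in N_0$, and $\Delta_0=(\ln t)/\lambda_p$ if $p\notin N_0$.

**Case 2:** $0_1$ is not adjacent to $0_2$. Here we put $\Delta_0=1$.

**Lemma 2** $\Delta^*=\Theta(\Delta_0)$.

**Proof** A star whose $\Delta$ leaves are coloured from $W_i$ has
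$$Z=\sum_{y\in W_{3-i}}\lambda_y\lambda(N(y))^\Delta .$$
In Case 2, any trivial set omits some $0_i$. Its colourings of this star have weight at most $2(ht^{-\delta})^\Delta$, whereas $Z\ge1/t$. So $\Delta^*\le\lceil2/\delta\rceil$.

Now consider Case 1. Separating the term $y=0_{3-i}$ and using (1),
$$\frac{Z}{\lambda(K_{3-i})\lambda(K_i)^\Delta}\le e^{\Delta\lambda(N_0\setminus K)}+ht^{-\delta}e^{2\Delta\lambda_p}.$$
By (2), this is less than $2$ for $\Delta\le\delta\Delta_0/4$, which gives the lower bound.

For the upper bound, let $K'$ be any trivial set meeting both sides. For some $i$, the set $S=K'\cap W_i$ omits a colour of $(K\cup\{p\})\cap W_i$. As $S$ lies in a neighbourhood, $\lambda(S)\le\lambda(N_i^*)-\lambda_p/2$.

Take $y=0_{3-i}$ if $p\in N_0$, and otherwise take $y$ with $N(y)=N_i^*$. Then $\lambda(N(y))\ge\lambda(N_i^*)-o(\lambda_p)\ge(1+\lambda_p/5)\lambda(S)$. So the star is coloured from $K'$ with probability at most $2\lambda_y^{-1}(1+\lambda_p/5)^{-\Delta}$. Here $\lambda_y=1$ if $p\in N_0$, and $\lambda_y\ge1/t$ always. The probability is therefore below $\frac12$ once $\Delta$ exceeds a constant multiple of $\Delta_0$. □

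We also check that most exponents are generic. It suffices to show that no triangle in G2 has area identically zero as a polynomial in the exponents. This polynomial is translation invariant, so we may ignore the normalisation $a_{0_i}=0$. Three incomparable points have distinct colours $x_1,x_2,x_3$ and distinct colours $y_1,y_2,y_3$. By unique factorisation, the identity
$$(a_{x_2}-a_{x_1})(a_{y_3}-a_{y_1})=(a_{x_3}-a_{x_1})(a_{y_2}-a_{y_1})$$
would force $x_i=y_i$ for each $i$. But then the points would be comparable.

## 3 Proof of Theorem 1(ii)

By Lemma 2, it is enough to reduce #BIS to bipartite graphs of maximum degree $O(\Delta_0)$. We first make a small block of vertices behave like a spin with two values. We then couple many blocks along an expander, obtaining a gadget with two phases. Finally we join the gadgets so that their phases encode an independent set.

There are absolute constants $d\ge3$ and $0<\kappa\le1$ with the following property (see [10]). Given $M_0$, we can construct in time polynomial in $M_0$ a simple $d$-regular graph on $M\ge M_0$ vertices, in which at least $\kappa d|U|$ edges leave each set $U$ of at most $M/2$ vertices. Put
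$$c_0=\delta^2/5,\qquad\eta=\kappa\delta^3/(100d).$$
We choose a constant $b_0$ sufficiently large in terms of $H$ and $\delta$, and then take $t$ sufficiently large.

### Blocks

A *block* is a set of $r$ vertices of $V_1$, all having the same neighbours. Its *state* is the tuple $s\in W_1^r$ of its colours. Let $\lambda(s)$ be the product of their weights and let $N(s)\subseteq W_2$ be their common neighbourhood. Only tuples with $N(s)\neq\emptyset$ can occur, and only these count as states.

We divide the states into at most $h+2$ *types*, two of which are called $+$ and $-$. We also define numbers $R_+<R_-$ and $L_+>L_-$, and write
$$g_1=\ln(R_-/R_+),\qquad g_2=\ln(L_+/L_-).$$

**Case 1:** Let $Q'$ be the set of colours adjacent to all of $K_2$, and let $Q\subseteq Q'$ consist of those also adjacent to $p$. The set $Q$ is nonempty because $N_2^*$ is a neighbourhood. States in $Q^r$ have type $+$, the other states in $(Q')^r$ have type $-$, and any remaining states form a third type. Put
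$$R_+=\lambda(Q),\quad R_-=\lambda(Q'),\quad L_+=\lambda(K_2)+\lambda_p,\quad L_-=\lambda(K_2).$$

Since $K$ is trivial and $K\cup\{p\}$ is not, $Q'\setminus Q$ contains either a colour of $K_1$ or $p$ itself. Hence $\lambda_p/4\le g_1\le\ln(2t)$. If $p\in N_0$, then $0_1\in Q$ and so $g_1\le1$. Also $\lambda_p/4\le g_2\le\lambda_p$.

**Case 2:** Minimise $\theta a_x+a_y$ over the edges $xy$ with $x\in W_1$, $y\in W_2$. For small $\theta>0$ the unique minimiser is $(x_+,y_+)$, where $y_+=0_2$ and $x_+\ne0_1$ is its heaviest neighbour. For large $\theta$ the minimiser has $x=0_1$. Fix the least $\theta>0$ at which there is a second minimiser $(x_-,y_-)$. Each of $x_\pm$, $y_\pm$ is the heaviest neighbour of its partner. Put $R_\pm=\lambda_{x_\pm}$ and $L_\pm=\lambda_{y_\pm}$. Then $g_1,g_2\in[\delta\ln t,\ln t]$ and $\theta=g_2/g_1\in[\delta,1/\delta]$.

Every other edge exceeds the minimum by at least $\delta^2$. If its point is comparable with one of the two minimising points, this follows from G1. If not, G2 shows that the excess is at least $2\delta$.

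The type of $s$ is the heaviest colour of $N(s)$, and the types $y_\pm$ are called $\pm$.

In both cases we now set
$$m=\Big\lceil\frac{b_0(1+g_1+g_2)}{g_2}\Big\rceil,\quad b=mg_2,\quad r=\Big\lceil\frac{(1+3\eta/2)db}{2g_1}\Big\rceil,\quad j=\lceil2d\eta m\rceil .$$
The bounds on $g_1,g_2$ give $r,m=O(\Delta_0)$, and $j\le m$. As $1+g_1+g_2\le b/b_0$, we have
$$(1+\tfrac32\eta)b\le\frac{2rg_1}{d}\le(1+2\eta)b-1,\qquad2d\eta b\le jg_2\le3d\eta b.\tag{3}$$

Let $w(\tau)$ be the sum of $\lambda(s)$ over the states of type $\tau$, and write $w(s)=w(\tau)$ for such a state. For $\sigma\in\{+,-\}$,
$$\begin{aligned}&\tfrac12R_\sigma^r\le w(\sigma)\le2R_\sigma^r,\\&\lambda(N(s)\cap N(s'))=(1+o(1/m))L_\sigma&&\text{if $s,s'$ have type $\sigma$},\\&\lambda(N(s))\le(1+o(1/m))L_+&&\text{for every }s.\end{aligned}\tag{4}$$
In Case 1, the first line holds because $w(+)=R_+^r$, $w(-)=R_-^r-R_+^r$ and $rg_1\ge1$. The other two follow from (a) and (b), since $m\lambda_pt^{-\delta}=o(1)$. In Case 2 we have $r,m=O(1)$, and the constant state $x_\sigma$ has type $\sigma$. So $R_\sigma^r\le w(\sigma)\le\lambda(N(y_\sigma))^r$, and (4) follows from G1.

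To *link* two blocks, we add $m$ new vertices, each adjacent to every vertex of both. This contributes the factor $\lambda(N(s)\cap N(s'))^m$. Each block will have $d$ links, so we define
$$\phi(s,s')=(w(s)w(s'))^{1/d}\lambda(N(s)\cap N(s'))^m,\qquad\phi_\sigma=w(\sigma)^{2/d}L_\sigma^m .$$

**Lemma 3** *The following properties hold.*

**P1** $\phi(s,s')=(1+o(1))\phi_\sigma$ *if $s,s'$ both have type $\sigma\in\{+,-\}$.*

**P2** $\phi(s,s')\le e^{-c_0b}\phi_-$ *for all other pairs of states.*

**P3** $e^{-2\eta b}\le\phi_+/\phi_-\le e^{-\eta b}$.

**Proof** P1 is immediate from (4). By (4), $\ln(\phi_+/\phi_-)$ is within $1$ of $b-2rg_1/d$, so P3 follows from (3). If $s,s'$ have types $+,-$, then
$$\phi(s,s')\le(1+o(1))(w(+)w(-))^{1/d}L_-^m=(1+o(1))\sqrt{\phi_+\phi_-}\,e^{-b/2},$$
as required for P2. It remains to consider $s$ of neither type.

In Case 1, alternative (b) applies to $N(s)$, so $\lambda(N(s))^m\le L_-^m\exp(-t^\delta b/4)$. The colours of any state lie in one neighbourhood. So (1) bounds the weight of every type by $hR_-^re^{2r\lambda_p}=R_-^re^{O(b)}$. Thus $\phi(s,s')\le\phi_-\exp(O(b)-t^\delta b/4)$, which is sufficient.

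In Case 2, let $x(y)$ be the heaviest neighbour of $y$, and let $\psi(y)=\lambda_{x(y)}^{2r/d}\lambda_y^m$. If $s,s'$ have types $y,y'$, then $\phi(s,s')\le2\sqrt{\psi(y)\psi(y')}$. Also $\psi(y_\pm)\le\phi_\pm\le\phi_-$. Now
$$\ln\psi(y)=-m(\ln t)(\theta'a_{x(y)}+a_y),$$
where $\theta'=2r/(dm)$ satisfies $|\theta'-\theta|\le2\eta/\delta\le\delta^2/2$ by (3). Since $m\ln t\ge b$, every $y\ne y_\pm$ has $\psi(y)\le e^{-\delta^2b/2}\psi(y_-)$. Hence $\phi(s,s')\le2e^{-\delta^2b/4}\phi_-$. □

A nonnegative, nonzero function $f$ on the states is *$\sigma$-admissible* if $f(s)\le e^{4d\eta b}f(s')$ for every $s$ and every $s'$ of type $\sigma$. It is *admissible* if this holds for both $\sigma=+$ and $\sigma=-$. An average of admissible functions is admissible.

To *tune* a block, we add $j$ new vertices, each adjacent to the whole block and to nothing else. This contributes the factor $\lambda(N(s))^j$, which is admissible by (3) and (4).

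### Connectors

A *connector* between two blocks is a new path with $2q$ edges, with one end joined to all of the first block and the other end to all of the second.

Let $P$ be the matrix with $P_{xy}=\lambda_y$ for $xy\in F$ and zero entries elsewhere. It is self-adjoint for the inner product $\langle f,f'\rangle=\sum_x\lambda_xf(x)f'(x)$. A connector contributes the factor
$$J(s,s')=\langle P^q\mathbf 1_{N(s)},P^q\mathbf 1_{N(s')}\rangle .$$

**Lemma 4** *There are $q\ge1$ and $\kappa'>0$, depending on $H$ and the weights, with these properties.*

*(i) $J$ is positive, and $J(\cdot,s')$ is admissible for each $s'$.*

*(ii) Let $\nu^+,\nu^-$ be distributions on states, where $\nu^\sigma$ gives type $\sigma$ probability at least $0.99$. Let $\bar J(\sigma,\tau)$ be the mean of $J$ under $\nu^\sigma\times\nu^\tau$. Then*
$$\bar J(+,-)^2\le(1-\kappa')\bar J(+,+)\bar J(-,-).$$

**Proof** (i) Let $\chi>0$ be the Perron vector of $P$, with eigenvalue $\varrho\le h$. The restriction of $P^2$ to $W_2$ is primitive. So for large $q$, each function $J(\cdot,s')$ is within a factor $2$ of a positive multiple of
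$$f(s)=\sum_{y\in N(s)}\lambda_y\chi(y).$$

In Case 2, adjacent colours satisfy $\chi(x)\le ht\chi(y)$. So $f$ varies by a factor of at most $(ht)^{h+1}$. This is sufficient, since $b\ge b_0\delta\ln t$.

In Case 1, $\varrho\ge1$. Let $\chi_i=\max_{W_i}\chi$. Then $\chi_1\le2\chi_2$ and
$$\varrho\chi_2\le\chi(0_1)+o(\chi_1)\le\varrho\chi(0_2)+o(\chi_2).$$
Hence $f\le3\chi(0_2)$ everywhere, while $f\ge\chi(0_2)$ on the types $\pm$. This is again sufficient.

(ii) Let $v^\sigma(y)$ be the probability under $\nu^\sigma$ that $y\in N(s)$. Then $\bar J$ is the Gram matrix of $P^qv^+$ and $P^qv^-$. The permitted pairs of distributions form a compact set, so it suffices to show that these two vectors are linearly independent. Being self-adjoint, $P$ is injective on its range. So we need only consider $u^\sigma=Pv^\sigma$. Here $u^\sigma(x)$ is the mean of $\lambda(N(x)\cap N(s))$ under $\nu^\sigma$.

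In Case 1, take $x\in Q$ and $x'\in Q'\setminus Q$. Then $0.99\le u^\sigma(x')\le1+o(1)$. By (a),
$$u^\sigma(x)-u^\sigma(x')=\lambda_p(v^\sigma(p)+o(1)).$$
Since $v^+(p)\ge0.99$ and $v^-(p)\le0.01$, the vectors are not proportional.

In Case 2, $u^+(x_+)\ge0.99$ and $u^-(x_+)\le0.01+o(1)$. On the other hand $u^-(x_-)\ge0.99L_-$ and $u^+(x_-)\le(1+o(1))L_-$. Again the vectors are not proportional. □

### The gadget

Let $\Gamma$ be one of the expanders above, on $M$ vertices. Replace each vertex by a block and each edge by a link. Suppose the block at $u$ carries a further factor $f_u$. Then an assignment of states $(s_u)$ has weight
$$\prod_u\frac{\lambda(s_u)f_u(s_u)}{w(s_u)}\prod_{uv\in E(\Gamma)}\phi(s_u,s_v).$$
For $\sigma\in\{+,-\}$, let $U$ be the set of vertices whose type is not $\sigma$. Let $Z^\sigma(f)$ be the total weight of the assignments in which every component of $\Gamma[U]$ has at most $M/2$ vertices.

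Assume that each $f_u$ is $\sigma$-admissible. Let $z_u$ be the mean of $f_u$ under the distribution $\lambda(s)/w(\sigma)$ on states of type $\sigma$. On each edge disjoint from $U$, write $\phi/\phi_\sigma=1+(\phi/\phi_\sigma-1)$, and expand the product.

Each term of the expansion determines a subgraph, consisting of the edges meeting $U$ and the edges on which the second summand was taken. Call its components *polymers*. Summing over states gives
$$Z^\sigma(f)=\phi_\sigma^{dM/2}\Big(\prod_uz_u\Big)\,\Xi,\qquad\Xi=\sum_{\mathcal Y}\prod_{Y\in\mathcal Y}\zeta(Y).\tag{5}$$
Here $\mathcal Y$ runs over families of vertex-disjoint connected subgraphs, each with at least one edge. The weight $\zeta(Y)$ is the sum, over all choices of $U\cap V(Y)$ and of states on $V(Y)$, of the normalised factors belonging to $Y$. It depends only on the $f_u$ with $u\in V(Y)$.

We bound $\zeta(Y)$, considering one choice of $U\subseteq V(Y)$ at a time. Each edge disjoint from $U$ contributes $o(1)$, by P1. The sum over the states at a vertex of $U$ contributes at most $(h+2)e^{4d\eta b}$. At most $d|U|$ edges meet $U$, and each has $\phi/\phi_\sigma\le e^{3\eta b}$. At least $\kappa d|U|$ of them leave $U$, and for these P2 gives a further factor $e^{-c_0b}$. So $U$ and its edges contribute at most
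$$\big((h+2)e^{7d\eta b-\kappa dc_0b}\big)^{|U|}\le e^{-\kappa c_0bd|U|/2}.$$
There are at most $2^{|Y|+1}$ choices of $U$, where $|Y|$ is the number of edges of $Y$. Hence $|\zeta(Y)|\le\epsilon_1^{|Y|}$, where $\epsilon_1$ is as small a constant as we wish once $b_0$ and $t$ are large.

We use the theorem of Kotecký and Preiss [13]. Suppose that nonnegative functions $A,A'$ satisfy
$$\sum_{Y'\text{ meets }Y}|\zeta(Y')|e^{A(Y')+A'(Y')}\le A(Y)$$
for every polymer $Y$. Then $\ln\Xi=\sum_{\mathcal C}T(\mathcal C)$, summed over collections $\mathcal C$ of polymers with connected union. Each $T(\mathcal C)$ depends only on the weights of the polymers in $\mathcal C$, and
$$\sum_{\mathcal C\text{ meets }Y}|T(\mathcal C)|\exp\Big(\sum_{Y'\in\mathcal C}A'(Y')\Big)\le A(Y).$$

We admit single vertices as polymers of weight zero, and take $A(Y)=|V(Y)|/1000$ and $A'(Y)=|Y|$. At most $d^{2i}$ connected subgraphs with $i$ edges contain a given vertex, so the hypothesis holds for small $\epsilon_1$. Writing $|\mathcal C|=\sum_{Y\in\mathcal C}|Y|$, we obtain
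$$\sum_{\mathcal C\text{ meets }u}|T(\mathcal C)|e^{|\mathcal C|}\le10^{-3}\qquad(u\in V(\Gamma)).\tag{6}$$
Thus $|\ln\Xi|\le M/1000$, and changing one $f_u$ changes $\ln\Xi$ by at most $0.002$. Moreover $\zeta(Y)$ can be computed in time $e^{O(|Y|)}$ for fixed weights. So truncating the expansion gives an FPTAS for $Z^\sigma(f)$. This is [11, Theorem 8], applied in the line graph of $\Gamma$; see also [9].

Call an edge *bad* unless its ends both have type $+$ or both have type $-$. Call an assignment *mixed* if it has at least $\kappa dM/4$ bad edges.

In an unmixed assignment, some $\sigma\in\{+,-\}$ is the type of more than $3M/4$ vertices. Otherwise, either one of these types occupies between $M/4$ and $3M/4$ vertices and expansion applies, or more than $M/2$ vertices have neither type. We call $\sigma$ the *phase*. An assignment of phase $\sigma$ is counted in $Z^\sigma(f)$. It is not counted in $Z^{-\sigma}(f)$, since expansion would then give at least $3\kappa dM/4$ bad edges.

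If all $f_u$ are admissible, the mixed assignments have total weight at most
$$(h+2)^M(2\phi_-)^{dM/2}e^{-\kappa dc_0bM/4}\prod_u\max f_u .$$
By (5) and P3, each $Z^\sigma(f)$ is at least $\phi_-^{dM/2}e^{-(5d\eta b+1)M}\prod_u\max f_u$. Since $5\eta\le\kappa c_0/12$, it follows that
$$\text{the mixed assignments have weight at most }e^{-M}\min\{Z^+(f),Z^-(f)\}.\tag{7}$$

Now let $k,\ell$ be positive integers with $M\ge10kd^{\ell+1}$. Choose greedily $k$ vertices of $\Gamma$, called *ports*, at mutual distances greater than $\ell$. List the vertices at distance greater than $\ell$ from every port. There are $M'\ge0.9M$ of them. For $0\le i\le M'$, let $\Gamma_i$ be the gadget in which the first $i$ of these blocks are tuned.

Write $Z_i^\sigma(f)$ for $Z^\sigma$ in $\Gamma_i$ when the ports $x$ carry factors $f_x$, and write $Z_i^\sigma$ when these factors are all $1$. Let $\nu_x^\sigma$ be the distribution of the state at port $x$ among the weighted assignments counted by $Z_0^\sigma$.

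**Lemma 5** *(i) $\ln(Z_i^+/Z_i^-)$ is at most $-M$ for $i=0$ and at least $M$ for $i=M'$. It changes by at most $b$ when $i$ increases by one.*

*(ii) $\nu_x^\sigma$ gives type $\sigma$ probability at least $0.99$.*

*(iii) For admissible factors $f_x$ at the ports,*
$$\Big|\ln Z_i^\sigma(f)-\ln Z_i^\sigma-\sum_x\ln\mathbf E_{\nu_x^\sigma}f_x\Big|\le ke^{-\ell}.$$

**Proof** By (4), (5) and (6), $\ln(Z_i^+/Z_i^-)$ is within $M/500$ of
$$\tfrac12dM\ln(\phi_+/\phi_-)+i(jg_2+o(1)),$$
and one step changes it by at most $jg_2+1$. So (i) follows from P3 and (3).

For (ii), take $f_x$ to be the indicator of type $\sigma$. This is $\sigma$-admissible and leaves $z_x$ unchanged, so the probability is at least $e^{-0.002}$.

For (iii), $\mathbf E_{\nu_x^\sigma}f_x$ is the ratio by which $Z_0^\sigma$ changes when $f_x$ alone is inserted. Expand all the logarithms using (5). The prefactors cancel, as do the terms $T(\mathcal C)$ which meet no port. If $\mathcal C$ meets a port and $|\mathcal C|\le\ell$, then it meets no other port and no tuned block, so its terms also cancel. By (6), what remains is at most $4ke^{-\ell}/1000$. □

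### The reduction

The weights are now fixed, and from here to the end of the section constants may depend on them. Let $B$ be a bipartite graph on $n$ vertices, and let $0<\epsilon<1$. Put $D=e^{b+2}$. Form $B'$ by attaching
$$n_1=\lceil2D(b+3)\ln((b+3)n/\epsilon)\rceil$$
pendant vertices to each vertex of $B$. Let $n'=n(n_1+1)$. Let $k_0$ be the least integer with
$$(2eD)^{n'}(1-\kappa')^{k_0}\le\epsilon.\tag{8}$$
Put $k=k_0|E(B')|$ and $\ell=\lceil\ln(kn'/\epsilon)\rceil$. Take $M$ at least $10kd^{\ell+1}$ and at least a large constant times $k$. All these numbers are polynomial in $n$ and $1/\epsilon$.

Allot $k_0$ ports to each edge of $B'$, using each port once. The graph $G$ contains a copy of $\Gamma_{i(z)}$ for each vertex $z$ of $B'$, where $i(z)$ is chosen below. For each edge $e=zz'$ and each port $x$ allotted to it, a connector joins the blocks at $x$ in these two copies. The graph $G$ is bipartite, and its maximum degree is at most $\max\{dm+j+1,2r\}=O(\Delta_0)$.

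Fix the states outside one gadget. By Lemma 4(i), its connectors act as admissible factors at its ports. So, by (7), a random colouring has a mixed gadget with probability at most $n'e^{-M}\le\epsilon$.

Let $\bar J_x$ be the matrix of Lemma 4(ii) for the distributions $\nu_x^\pm$. Let $J_e(\sigma,\tau)$ be the product of $\bar J_x(\sigma,\tau)$ over the ports of $e$. Sum over the gadgets one at a time, using (7) and Lemma 5(iii). The factors on the remaining gadgets are averages of admissible functions, and so remain admissible. We find that the colourings with phases $(\sigma_z)$ have total weight
$$e^{O(\epsilon)}\prod_zZ_{i(z)}^{\sigma_z}\prod_{e=zz'}J_e(\sigma_z,\sigma_{z'}).\tag{9}$$

Let $\tau_z=+$ on one side of $B'$ and $\tau_z=-$ on the other. Call $z$ *occupied* if $\sigma_z=\tau_z$. Let $Z_\emptyset$ be the value of the product in (9) when nothing is occupied. In general that product is $Z_\emptyset$ multiplied by a factor
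$$\omega_z=\frac{Z_{i(z)}^{\tau_z}}{Z_{i(z)}^{-\tau_z}}\prod_{e\ni z}\frac{J_e(\tau_z,\tau_z)}{J_e(+,-)}$$
for each occupied vertex, and by a factor
$$\frac{J_e(+,-)^2}{J_e(+,+)J_e(-,-)}\le(1-\kappa')^{k_0}$$
for each edge with both ends occupied.

We can approximate every $Z_i^\sigma$ in polynomial time. We can also approximate $\nu_x^\sigma(s)$ additively, by inserting the admissible factor $1+\mathbf 1_{\{s\}}$ at $x$. Since $J$ lies between positive constants, this gives relative approximations to $J_e$.

The factor $\omega_z$ depends on $i(z)$ but on no other $i(z')$. So for each $z$ and each value of $i(z)$, we compute $\tilde\omega_z$ within a factor $e^{\pm\epsilon/n'}$ of $\omega_z$. The product over $e\ni z$ is $e^{O(k)}$. Hence Lemma 5(i) shows that, for any target $y$ with $|\ln y|\le M/4$, some value of $i(z)$ gives $\tilde\omega_z\in[y/D,y]$.

The pendant vertices turn this coarse adjustment into a fine one. For $z\in V(B)$, choose $\tilde\omega_z\in[e,eD]$ and put $y_0=\ln\tilde\omega_z\in[1,b+3]$. For its pendant vertices $z_1,\dots,z_{n_1}$ in turn, choose
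$$\tilde\omega_{z_i}\in\Big[\frac{y_{i-1}}{2D},\frac{y_{i-1}}2\Big]\quad\text{and put}\quad y_i=y_{i-1}-\ln(1+\tilde\omega_{z_i}).$$
Then
$$\frac{y_{i-1}}2\le y_i\le\Big(1-\frac1{2D(b+3)}\Big)y_{i-1}.$$
All targets are at least $2^{-n_1}$, and $n_1\le k$, so they can be met. Finally $0<y_{n_1}\le\epsilon/n$, so that
$$\tilde\omega_z=e^{O(\epsilon/n)}\prod_i(1+\tilde\omega_{z_i}).\tag{10}$$

Every $\tilde\omega$ is at most $eD$. So, by (8), the occupied sets which are not independent in $B'$ have total weight $O(\epsilon)Z_\emptyset$. By (10), for each independent set of $B$, its independent extensions to $B'$ have total weight $e^{O(\epsilon)}Z'$, where
$$Z'=Z_\emptyset\prod_{z'\in V(B')\setminus V(B)}(1+\tilde\omega_{z'}).$$
Thus $Z(G)/Z'$ is within a factor $e^{O(\epsilon)}$ of the number of independent sets of $B$. Since we can approximate $Z'$, an FPRAS for $Z(G)$ gives one for #BIS.

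Likewise, in a random colouring of $G$, the set of occupied vertices of $B$ is within variation distance $O(\epsilon)$ of a uniform independent set. So a sampler for $G$ gives one for independent sets of bipartite graphs, and hence an FPRAS for #BIS by self-reducibility [12]. This proves Theorem 1(ii). □

## 4 Sampling algorithm

We now drop the assumption of genericity. Let $0_i\in W_i$ have weight $1$, with $0_1=0_2$ if $H$ is not bipartite. Let $K$ be any trivial set containing $0_1$ and $0_2$, and let $N_0=N(0_1)\cup N(0_2)$ as before. For $y\in W_i$ let
$$K_y=(K\cap W_{3-i})\setminus N(y)$$
be the set of colours of $K$ which $y$ forbids at a neighbour.

**Theorem 6** *Let $\Delta\ge1$, $\Phi\ge2$ and $\xi=1/(1200\Phi^2)$. Suppose that*

**A1** $\lambda(W\setminus\{0_1,0_2\})\le\xi$,

**A2** $\lambda(N_0\setminus K)\le\xi/\Delta$,

**A3** $64\lambda(N(y)\setminus N_0)\le\lambda(K_y)+8(\ln\Phi)/\Delta$ *for every $y\in N_0$.*

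*Then there are a sampler and an FPTAS for graphs of maximum degree at most $\Delta$.*

Colours in $K$, and colours outside $N_0$, may be much heavier than $1/\Delta$. Condition A3 says that the colours which $y$ makes available to a neighbour are almost paid for by those it forbids.

**Proof** We use the notation of the nonbipartite case, writing $0$ for $0_1$. For bipartite $H$, read $0$, $K$ and $W$ as referring to the side of the vertex concerned.

An *instance* $I$ is a graph of maximum degree at most $\Delta$ with a list $L_u$ of permitted colours at each vertex $u$. Each list is either $W$ or a subset of $K$ containing $0$. A vertex with list $\{0\}$ is *pinned*. Let $Z(I)$ be the total weight of the permitted colourings. For $x\in L_v$ define
$$\rho_I(v,x)=\frac{\Pr(c(v)=x)}{\Pr(c(v)=0)} .$$
We derive a recursion for these ratios.

Let $c$ be a permitted colouring with $c(v)\ne0$. Let $U$ be the smallest set containing $v$ with the following property: a neighbour $u$ of $w\in U$ belongs to $U$ whenever $c(u)\notin K$ or $c(w)\notin N_0$. The *cluster* of $v$ is $\gamma=(U,\sigma)$, where $\sigma=c|_U$. We write $\lambda(\gamma)=\prod_{u\in U}\lambda_{\sigma(u)}$.

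No vertex of $U$ has colour $0$, and each vertex of $U$ with a neighbour outside $U$ has its colour in $N_0$. Let $\partial U$ be the set of these outside neighbours. Define new lists by $L_u^\gamma=\{0\}$ for $u\in U$, and
$$L_u^\gamma=L_u\cap K\cap\bigcap_{w\in U,\ uw\in E}N(\sigma(w))\qquad(u\in\partial U).$$
These lists contain $0$, so they define an instance $I^\gamma$.

The colourings with cluster $\gamma$ are exactly the permitted extensions of $\sigma$ which respect the new lists on $\partial U$. Recolouring $U$ with $0$ shows that they have total weight $\lambda(\gamma)Z(I^\gamma)$.

Order $U\cup\partial U$ with $v$ first, so that every other vertex has an earlier neighbour in $U$. Let $I_u$ be the instance in which the vertices before $u$ have their new lists. In $I_u$ the vertex $u$ has a pinned neighbour, so its colour lies in $N_0$. Imposing the new lists one at a time gives, for $x\ne0$,
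$$\rho_I(v,x)=\sum_{\gamma:\ \sigma(v)=x}\lambda(\gamma)\,q_\gamma,\qquad q_\gamma=\prod_{u\in(U\cup\partial U)\setminus\{v\}}q_u,\tag{11}$$
where
$$q_u=\frac{\sum_{y\in L_u^\gamma}r_u(y)}{\sum_{y\in L_u\cap N_0}r_u(y)},\qquad r_u(y)=\rho_{I_u}(u,y).$$
Here $r_u(0)=1$.

For $u\in\partial U$ let $\pi_u=\lambda((L_u\cap K)\setminus L_u^\gamma)$, and let $\pi_\gamma=\sum_{u\in\partial U}\pi_u$. Put $\alpha=1/(48\Phi)$. Let $\beta(y)=4/\alpha$ for $y\in N_0\setminus K$ and $\beta(y)=4$ otherwise, and let $\beta(\gamma)=\prod_{u\in U\setminus\{v\}}\beta(\sigma(u))$. The main estimate is the following.

**Lemma 7** *For every instance, vertex $v$ and colour $x\in L_v\setminus\{0\}$,*
$$\sum_{\gamma:\ \sigma(v)=x}\lambda(\gamma)\beta(\gamma)e^{-\pi_\gamma/8}\le\Phi\lambda_x .$$

**Proof** We reveal a cluster from $v$, processing its vertices in order of discovery. To process $w$, of colour $y$, examine in turn each neighbour $u$ not yet found to lie in $U$. We give each outcome a score.

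(i) If $y\notin N_0$, then $u$ joins the cluster with some colour $x'\ne0$. The score is $2\beta(x')\lambda_{x'}$.

(ii) If $y\in N_0$, and $u$ has a list contained in $K$ or has already been declared, then nothing happens. The score is $1$.

(iii) Otherwise there are two possibilities. Either $u$ is *declared* to have its colour in $K$, with score $e^{-\lambda(K_y)/8}$, or it joins with a colour $x'\in N(y)\setminus K$, with score $\beta(x')\lambda_{x'}$.

Distinct clusters give distinct sequences of outcomes. If a declared vertex $u$ ends in $\partial U$, its score is at least $e^{-\pi_u/8}$. If it later joins through (i), its earlier score is at least $\frac12$ by A1, and the factor $2$ in (i) makes up for this. Hence the product of the scores for $\gamma$ is at least $\lambda(\gamma)\beta(\gamma)e^{-\pi_\gamma/8}/\lambda_x$.

Let $\varphi(y)=\Phi$ for $y\in N_0$ and $\varphi(y)=1$ otherwise. At one examination, sum the scores of all outcomes, multiplying by $\varphi(x')$ whenever a vertex joins with colour $x'$. In (i) the sum is at most $384\Phi^2\xi\le1$. In (iii), by A2 and A3, it is at most
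$$1-\frac{\lambda(K_y)}{16}+4\lambda(N(y)\setminus N_0)+\frac{192\Phi^2\xi}{\Delta}\le1+\frac{\ln\Phi}{\Delta}\le\Phi^{1/\Delta}.$$
So the sum is always at most $\varphi(y)^{1/\Delta}$.

Suppose that $i$ examinations remain for the current vertex, of colour $y$. By backward induction, the total score of all continuations is at most $\varphi(y)^{i/\Delta}$ times the product of $\varphi$ over the colours of the vertices waiting to be processed. At the start this is at most $\Phi$. □

Call a value for a ratio with colour $y\neq 0$ *acceptable* if it lies in $[\lambda_y/2,\Phi\lambda_y]$ when $y\in K$, or in $[0,\Phi\lambda_y]$ when $y\notin K$.

Suppose the $r_u(y)$ in (11) are any acceptable values. Write $q_u=n_u/(n_u+m_u)$, where $n_u$ is the numerator. Then $1\le n_u\le n_u+m_u\le2$, and $m_u\ge\pi_u/2$ for $u\in\partial U$. Therefore
$$q_\gamma\le e^{-\pi_\gamma/4}.\tag{12}$$

The true ratios are acceptable, by induction on the number of unpinned vertices, which is smaller in each $I_u$ than in $I$. The upper bound follows from (11), (12) and Lemma 7. For the lower bound, let $x\in K$. The cluster consisting of $v$ alone has $q_u\ge1-\Phi\xi/\Delta$ at each neighbour $u$, by A2. So it contributes at least $\lambda_x/2$.

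We can now describe the algorithm.

**ESTIMATE**$(I,v,x,\ell)$

**Step 1:** List the clusters $\gamma=(U,\sigma)$ of $v$ with $\sigma(v)=x$ and $|U|\le\ell$.

**Step 2:** Evaluate their terms in (11), using ESTIMATE$(I_u,u,y,\ell-|U|)$ in place of each $r_u(y)$ with $y\ne0$.

**Step 3:** Return the acceptable value nearest to the sum.

There are at most $(e\Delta h)^i$ clusters of size $i$, and each makes at most $(\Delta+1)hi$ calls. So the running time is $e^{O(\ell)}$ times a polynomial in the size of $I$.

Let $E_\ell=96\Phi^22^{-\ell}$. We claim that the error is at most $E_\ell\lambda_x$, and at most $\alpha E_\ell\lambda_x$ if $x\in K$. We use induction on $\ell$. The argument includes $\ell=0$, when no clusters are listed. Step 3 cannot increase the error.

Since $\beta(\gamma)\ge4^{|U|-1}$, Lemma 7 and (12) show that the clusters omitted in Step 1 contribute at most
$$4^{-\ell}\Phi\lambda_x\le\tfrac12\alpha E_\ell\lambda_x.\tag{13}$$

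For a listed cluster, put $E=2^{|U|}E_\ell$. Move the $r_u(y)$ linearly, in unit time, from their true values to their estimates. They remain acceptable throughout. For $u\in\partial U$, the induction hypothesis with A1 and A2 gives
$$|\dot n_u|\le\alpha E\xi,\qquad m_u\le\Phi(\pi_u+\xi/\Delta),\qquad|\dot m_u|\le\alpha E\pi_u+E\xi/\Delta .$$
Hence
$$|\dot q_u/q_u|\le m_u|\dot n_u|+|\dot m_u|\le2\alpha E\pi_u+2E\xi/\Delta .$$
For $u\in U\setminus\{v\}$ we have $|\dot q_u/q_u|\le E\xi$. Now use $|\partial U|\le\Delta|U|$, inequality (12), and the bound $\pi e^{-\pi/8}\le3$. The error in $q_\gamma$ is at most
$$2^{|U|}E_\ell\,e^{-\pi_\gamma/8}\big(6\alpha\mathbf 1_{\pi_\gamma>0}+3\xi|U|\big).$$

We multiply by $\lambda(\gamma)$ and sum, using Lemma 7 and $|U|2^{|U|}\le2\cdot4^{|U|-1}$. The second term in the bracket contributes at most $6\Phi\xi E_\ell\lambda_x\le\frac14\alpha E_\ell\lambda_x$. The first contributes at most $12\alpha\Phi E_\ell\lambda_x=\frac14E_\ell\lambda_x$.

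If $x\in K$, the first term is smaller. Indeed $\pi_\gamma>0$ then requires a vertex of $U\setminus\{v\}$ with colour in $N_0\setminus K$, so that $\beta(\gamma)\ge4^{|U|-1}/\alpha$. Its contribution is then at most $\frac14\alpha E_\ell\lambda_x$. Adding (13) proves the claim in both cases.

To count, pin the vertices $v_1,\dots,v_n$ in turn, and let $I_i$ be the instance just before $v_i$ is pinned. Then
$$Z(I)=\prod_{i=1}^n\Big(1+\sum_{x\in L_{v_i}\setminus\{0\}}\rho_{I_i}(v_i,x)\Big).$$
Taking $\ell=O(\log(n/\epsilon))$ gives an FPTAS for every instance.

To sample, choose an unpinned vertex $v$. Either $c(v)=0$, or $v$ has a cluster $\gamma$, which occurs with probability $\lambda(\gamma)Z(I^\gamma)/Z(I)$. By (13) and A1, the clusters with more than $\ell$ vertices have total probability at most $4^{-\ell}$. For $\ell=O(\log(n/\epsilon))$ there are polynomially many other outcomes. So the FPTAS lets us choose an outcome with error at most $\epsilon/n$ in variation distance.

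If $c(v)=0$, we pin $v$. Otherwise we colour $U$ by $\sigma$, delete it, and impose the lists $L_u^\gamma$ on $\partial U$. In either event, the conditional distribution of the remaining colours is that of an instance with fewer unpinned vertices. After at most $n$ rounds we have a colouring, and Theorem 6 is proved. □

**Proof of Theorem 1(i)** By Lemma 2, we may assume that $\Delta/\Delta_0$ is smaller than any constant we choose. In Case 2 this leaves only edgeless graphs. In Case 1 we apply Theorem 6 with the set $K$ of section 2. Take $\Phi=2$ if $p\in N_0$, and $\Phi=\lceil t^{\delta/3}\rceil$ if $p\notin N_0$.

Condition A1 holds because $ht^{-\delta}=o(\xi)$, and A2 follows from (2). For A3, note that $N(y)\setminus N_0\subseteq N(y)\setminus K$. If alternative (b) applies to $N(y)$, then $64\lambda(N(y)\setminus K)\le\lambda_k\le\lambda(K_y)$. If (a) applies, it suffices that $\Delta\le(\ln\Phi)/(16\lambda_p)$, and this bound is a constant multiple of $\Delta_0$ or more. The proof of Theorem 1 is complete. □

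Theorem 6 also gives the existence statement made in section 1. If $H$ has a loop or is bipartite, let $K=\{0_1,0_2\}$ be a looped vertex or an edge respectively. Take $\Phi=2$, and give every other colour weight $1/(4800h\Delta)$.

It remains to understand tied weights. Theorem 6 allows ties among all but the heaviest colours. In section 3, however, ties can make more than two phases compete, as in the Widom-Rowlinson model with equal fugacities. We do not know whether $\Delta^*$ still gives the order of the threshold whenever the heaviest colour on each side is much heavier than the rest.
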